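# Quasi-Geodesic Property of Steepest Descent on Jump Systems and Delta-matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable convex function can be minimized on a jump system by steepest descent, which repeatedly moves to a best feasible vector within L$_1$-distance two. Minamikawa (2022) observed that this algorithm can move away from the optimal solutions. We determine how long the detour can be. If the initial vector is at distance $\mu\ge1$ from a nearest optimal solution, then the algorithm stops after at most $(3\mu-1)/2$ iterations. If ties are broken in favor of shorter moves, its trajectory has length at most $3\mu-2$. Both bounds are attained in the plane, and both extend to neighborhoods of any radius. We also show that the separability assumption cannot be dropped. For a valuated delta-matroid on $n$ elements, steepest descent can make $2^n/n^{O(1)}$ moves while staying at distance three from the set of minimizers.

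## 1 Introduction

A jump system, in the sense of Bouchet and Cunningham [5], is a set of lattice points in which one can advance from any member toward any other by one or two unit steps at a time. Examples arise from matroids, from delta-matroids [3], and from degree sequences of subgraphs. We study the problem

> **(JSC)** Minimize $f(x)=\sum_{i=1}^n f_i(x(i))$ subject to $x\in J$,

for a jump system $J\subseteq\mathbb Z^n$ and convex functions $f_i:\mathbb Z\to\mathbb R$. We assume that an optimal solution exists, and write $\mu(x)$ for the L$_1$-distance from $x$ to a nearest one.

An algorithm has the *geodesic property* if each of its moves decreases $\mu$ by the length of the move. Minamikawa [11] established this property for a refinement of the greedy algorithm of Ando, Fujishige and Naitoh [1]. The same paper also examines steepest descent, which moves to a best feasible vector within distance two. Steepest descent has the geodesic property when $J$ has constant parity [12], but not in general. In [11, Example 3.6] it starts with $\mu=3$, moves to a vector with $\mu=5$, and needs four iterations.

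We ask how far from a geodesic the trajectory of steepest descent can be. Wrong moves might be followed by further wrong moves indefinitely, so it is not clear that the number of iterations is bounded by any function of $\mu(x_0)$, where $x_0$ is the initial vector. To our knowledge no such bound was known. For the original greedy algorithm of [1], none exists (Remark 3.5).

We show that the worst detour is a factor of three. The trajectory has length at most $3\mu(x_0)-2$, whatever the radius of the neighborhood, provided that ties are broken in favor of shorter moves (Theorem 3.1). For radius $r\ge2$ the number of iterations is at most
$$1+(\mu(x_0)-1)\Big(\frac1r+\frac1{\lfloor r/2\rfloor}\Big),$$
and for even $r$ this holds with arbitrary tie-breaking (Theorem 3.2). The length bound is attained for every $r$. The iteration bound is attained for every even $r$, and up to one iteration for every odd $r$ (Example 3.4).

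Steepest descent is also geodesic for jump M-convex functions [12], which have constant parity but need not be separable. One might therefore expect a bounded detour even when separability and constant parity are both dropped. This is false. For valuated delta-matroids [6], where steepest descent is still a correct algorithm, it can take exponentially many iterations although $\mu(x_0)=3$ (Theorem 3.6).

The upper bounds are proved as follows. We reduce (JSC) to minimizing a nonnegative linear function on a delta-matroid. We then define the *excess* of a feasible set as its number of elements of positive cost, minus the least possible such number. The key lemma states that a move containing $w$ wrong unit steps lowers the excess by at least $w$. The initial excess is at most $\mu(x_0)$, and each wrong step lengthens the trajectory by two. Section 4 derives the theorems from several lemmas, which are proved in Section 5 and the Appendix.

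Throughout, $\|\cdot\|$ is the L$_1$-norm and $\chi_i$ is the $i$-th unit vector. For sets we write $d(X,Y)=|X\Delta Y|$. We abbreviate $X\cup\{u\}$, $X\setminus\{u\}$ and $X\Delta\{u\}$ to $X+u$, $X-u$ and $X\Delta u$.

## 2 Preliminaries

### 2.1 Separable Convex Minimization on Jump Systems

For $x,y\in\mathbb Z^n$, let $\mathrm{inc}(x,y)$ be the set of vectors $s=\pm\chi_i$ with $\|x+s-y\|<\|x-y\|$. A nonempty set $J\subseteq\mathbb Z^n$ is a *jump system* if the following holds.

**(J-EXC)** If $x,y\in J$, $s\in\mathrm{inc}(x,y)$ and $x+s\notin J$, then $x+s+t\in J$ for some $t\in\mathrm{inc}(x+s,y)$.

Put $B_r(x)=\{y\in J\mid\|y-x\|\le r\}$.

**Theorem 2.1** ([1, Corollary 4.2]). *A vector $x\in J$ is optimal for* (JSC) *if and only if it minimizes $f$ on $B_2(x)$.*

Hence, for an integer $r\ge2$, the output of the following algorithm is optimal.

**Algorithm** JSC-Steepest($r$)
**Step 0:** Set $x:=x_0$, where $x_0\in J$ is given.
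**Step 1:** If $x$ minimizes $f$ on $B_r(x)$, then output $x$ and stop.
**Step 2:** Find a minimizer $y$ of $f$ on $B_r(x)$.
**Step 3:** Set $x:=y$ and return to Step 1.

For $r=2$ this is Algorithm JSC-RefinedGreedy2 of [11]. The *number of iterations* is the number of executions of Step 3. The algorithm follows the *shortest-move rule* if Step 2 always selects a minimizer nearest to $x$.

### 2.2 Delta-Matroids and Valuated Delta-Matroids

A *delta-matroid* on a finite set $E$ is a nonempty family $\mathcal F\subseteq2^E$ of *feasible sets* with the following property.

**(D-EXC)** If $X,Y\in\mathcal F$ and $u\in X\Delta Y$, then $X\Delta\{u,v\}\in\mathcal F$ for some $v\in X\Delta Y$, possibly $v=u$.

We call this an *exchange from $X$ toward $Y$ at $u$*. Delta-matroids are the jump systems contained in $\{0,1\}^E$, so we use the notation $\mu$ and $B_r$ for sets as well. A special case of (JSC) is

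> **(DM)** Minimize $c(X)=\sum_{u\in X}c(u)$ subject to $X\in\mathcal F$.

*Twisting* by $S\subseteq E$ replaces every feasible set $X$ by $X\Delta S$ and changes the sign of $c$ on $S$. It preserves (D-EXC), distances, and differences of objective values.

A function $\omega:2^E\to\mathbb R\cup\{+\infty\}$ induces a regular subdivision of the convex hull of its effective domain. Distinct sets $X,Y$ form an *edge* of this subdivision, of length $d(X,Y)$, if they are the only minimizers of $\omega-\ell$ for some linear function $\ell$. Following Cheung, Chin, Liu and Vinzant [6], we call $\omega$ a *valuated delta-matroid* if every edge has length at most two.

This class contains the objective functions of (DM) and the jump M-convex functions on $\{0,1\}^E$ (see [6]). Theorem 2.1 remains valid for it, because a nonoptimal vertex of the lifted polyhedron lies on a descending edge.

**Theorem 2.2** ([6, Corollary 3.2]). *If the subdivision induced by $\omega:2^E\to\mathbb R$ has no edge of length three or four, then $\omega$ is a valuated delta-matroid.*

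### 2.3 Previous Results on Steepest Descent

**M-convex and jump M-convex functions.** Steepest descent takes exactly $\mu(x_0)/2$ iterations for M-convex functions [12, 15] and for jump M-convex functions [12]. Oki and Shioura [13] accelerate the M-convex case by long steps. All these trajectories are geodesics.

**General jump systems.** The greedy algorithm of [1] takes at most $\sum_i(\max_{x\in J}x(i)-\min_{x\in J}x(i))$ iterations, and its refinement in [11] takes at most $\mu(x_0)$. Both select the first unit step of a move separately, by comparing values of $f$ at possibly infeasible vectors. Their analyses do not cover steepest descent. Shioura and Tanaka [16] solve (JSC) in polynomial time by domain reduction.

**Lower bounds.** Long paths without shortcuts in the cube are a classical way to slow down local search; see Horn, Goldberg and Deb [8]. We use this idea for Theorem 3.6. The additional difficulty is to make the objective a valuated delta-matroid while keeping a minimizer close to every point of the path.

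## 3 Our Results

### 3.1 Length of the Trajectory and Number of Iterations

Let $x,y\in J$ and $k=\|y-x\|\ge1$. The move from $x$ to $y$ is *efficient* if
$$f(y)\le f(z)\quad(z\in B_k(x)),\qquad f(y)<f(z)\quad(z\in B_{k-1}(x)).$$
Under the shortest-move rule, every move of JSC-Steepest($r$) is efficient. This remains true if $r$ changes from one iteration to the next.

**Theorem 3.1.** *Let $x_0,\dots,x_T\in J$, with $T\ge1$, be a sequence of efficient moves, and let $L=\sum_{j=1}^T\|x_j-x_{j-1}\|$. Then*
$$L\le3\|x_T-x_0\|,\qquad L+\mu(x_T)\le3\mu(x_0)-2.$$

The first inequality applies to every segment of the trajectory. We call it the *quasi-geodesic property*.

**Theorem 3.2.** *Let $r\ge2$, and let $x_0\in J$ be nonoptimal. If $r$ is odd, assume the shortest-move rule. Then the number $T$ of iterations of* JSC-Steepest($r$) *satisfies*
$$T\le1+(\mu(x_0)-1)\Big(\frac1r+\frac1{\lfloor r/2\rfloor}\Big).\tag{3.1}$$

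**Corollary 3.3.** *From a nonoptimal vector $x_0$, and with arbitrary tie-breaking,* JSC-Steepest(2) *takes at most $(3\mu(x_0)-1)/2$ iterations. In particular, it solves* (DM) *in at most $(3|E|-1)/2$ iterations.*

The following family shows that the bounds are sharp. It extends the instance drawn in [11, Example 3.6].

**Example 3.4.** Let $r\ge2$, $q\ge1$ and $m=qr+1$. Call $x(1)+x(2)$ the *level* of $x\in\mathbb Z^2$. Let $J$ consist of the nonnegative vectors of level at most $m$, except those with $x(1)>0$ whose level is divisible by $r$.

To verify (J-EXC), suppose that $x+s\notin J$. If $x+s$ has level $m+1$, then some step toward $y$ returns to level $m$, and hence to $J$. Otherwise its level is a multiple of $r$ smaller than $m$, and every step toward $y$ leads into $J$.

Take $f(x)=-(r+1)x(1)-r\,x(2)$ and $x_0=(0,0)$. The unique optimal solution is $(m,0)$, so $\mu(x_0)=m$. A displacement $(d_1,d_2)$ decreases $f$ by
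$$r(d_1+d_2)+d_1.$$
At $(0,jr)$ with $j<q$, the displacement $(0,r)$ gains $r^2$. Any other feasible displacement of length at most $r$ has $d_1+d_2\le r-1$ and $d_1\le r-1$, so it gains at most $r^2-1$. Thus the first $q$ moves lead to $(0,m-1)$, which is at distance $2m-1$ from the optimal solution. Every trajectory therefore has length at least $3m-2$.

Covering the remaining distance $2qr+1$ takes at least $2q+1$ moves. Hence $T\ge3q+1$, and for even $r$ equality holds in (3.1). For any $r$, an improving displacement of length at most $r$ has $d_1+d_2\ge0$, and so lowers $x(2)$ by at most $\lfloor r/2\rfloor$. This gives $T\ge q+(m-1)/\lfloor r/2\rfloor$, which is the right-hand side of (3.1) minus one. ∎

For $r=2$, the refined greedy algorithm of [11] solves this instance in $q+1$ iterations. Any algorithm with moves of length at most two needs at least $\mu(x_0)/2$ iterations. So the worst-case ratio of the iteration count of steepest descent to that of the refined greedy algorithm is also three, as a supremum.

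**Remark 3.5.** The original greedy algorithm of [1] chooses a best first step, followed by any second step that makes the move feasible and improving. For $J=\{\chi_1,\dots,\chi_n\}$ and $f(x)=\sum_i i\,x(i)$, it may visit $\chi_n,\chi_{n-1},\dots,\chi_1$, although $\mu(\chi_n)=2$. ∎

### 3.2 Steepest Descent for Valuated Delta-Matroids

We apply the same algorithm to a valuated delta-matroid $\omega$, minimizing $\omega$ within distance $r$ in each iteration.

**Theorem 3.6.** *For every even $r\ge2$ there is a constant $\kappa$ with the following property. For all sufficiently large $n$, there are a real-valued valuated delta-matroid on $n$ elements and distinct sets $C_0,\dots,C_K$, with $K\ge2^n/n^\kappa$, such that:*

*(i) for $k<K$, the set $C_{k+1}$ is the unique minimizer within distance $r$ of $C_k$;*

*(ii) $\mu(C_k)=r+1$ for all $k$.*

The value $r+1$ is the smallest possible, since one iteration suffices when $\mu\le r$. We do not know whether the theorem holds for odd $r$.

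For $r=2$, the worst-case numbers of iterations compare as follows.

| Objective | Constant parity | No parity assumption |
|---|---|---|
| Separable convex on a jump system | $\mu/2$ [12] | $(3\mu-1)/2$, attained for odd $\mu$ |
| Valuated delta-matroid | $\mu/2$ [12] | at least $2^n/n^{O(1)}$, already for $\mu=3$ |

## 4 Proofs of Theorems

### 4.1 Reduction to Delta-Matroids

It suffices to prove Theorems 3.1 and 3.2 for a finite initial segment $x_0,\dots,x_T$ of a trajectory. We split each coordinate into binary ones, which is a standard operation (cf. [9]).

Choose an integer box $[\alpha,\beta]$ containing every $x_j$ and a nearest optimal solution for each $x_j$. Put $E_i=\{(i,k)\mid k\in\mathbb Z,\ \alpha(i)<k\le\beta(i)\}$ and $E=\bigcup_iE_i$. Define
$$\pi(X)(i)=\alpha(i)+|X\cap E_i|,\qquad\mathcal F=\{X\subseteq E\mid\pi(X)\in J\},\qquad c(i,k)=f_i(k)-f_i(k-1).$$

We check (D-EXC) for $X,Y\in\mathcal F$ and $u\in(X\Delta Y)\cap E_i$. If $E_i$ meets both $X\setminus Y$ and $Y\setminus X$, take $v\in E_i$ on the side opposite to $u$. Then $\pi(X\Delta\{u,v\})=\pi(X)$. Otherwise $\pi(X\Delta u)-\pi(X)\in\mathrm{inc}(\pi(X),\pi(Y))$. If $X\Delta u\notin\mathcal F$, then (J-EXC) supplies a second step toward $\pi(Y)$, and this step is realized by flipping an element of $(X\Delta u)\Delta Y$.

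For $x$ in the box, let $\sigma(x)=\{(i,k)\in E\mid k\le x(i)\}$. Convexity gives
$$c(X)\ge f(\pi(X))-f(\alpha),$$
with equality when $X$ has the form $\sigma(x)$. The map $\sigma$ preserves distances, $\pi$ does not increase them, and $\pi(\sigma(x))=x$. Consequently $\mu(\sigma(x_j))=\mu(x_j)$. Moreover, if $x_{j+1}$ minimizes $f$ on $B_r(x_j)$, or if the move to $x_{j+1}$ is efficient, then the same holds for the images under $\sigma$.

Finally, twist by the set of elements of negative cost. We may thus assume that the problem is (DM) with $c\ge0$. We denote the trajectory by $X_0,\dots,X_T$.

### 4.2 Proof of Theorem 3.1

Let $P=\{u\in E\mid c(u)>0\}$. The *excess* of $X\in\mathcal F$ is
$$e(X)=|X\cap P|-\min_{F\in\mathcal F}|F\cap P|.$$

**Lemma 4.1.** *(i) Every optimal set has excess zero. Hence $e(X)\le\mu(X)$ for all $X\in\mathcal F$.*

*(ii) If $e(X)=0$, then $\mu(X)=\min\{|(X\Delta O)\cap P|\mid O\text{ is optimal}\}$, and this number is even.*

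The next lemma is the core of the argument.

**Lemma 4.2.** *Let $X,Y\in\mathcal F$ and $k=d(X,Y)\ge1$. Assume:*

**(H1)** *$c(Y)\le c(Z)$ for all $Z\in B_k(X)$, with strict inequality if $d(X,Z)\le k-2$;*

**(H2)** *$Y\Delta z\notin\mathcal F$ for every $z\in X\Delta Y$ with $c(z)=0$.*

*Then there is an integer $w$ such that*
$$\mu(Y)\le\mu(X)-k+2w,\qquad0\le w\le e(X)-e(Y).$$
*One can take $w=0$ if $e(Y)=0$, and also if $Y$ minimizes $c$ on $B_{k+1}(X)$. If $k$ is odd, then $e(Y)<e(X)$.*

Put $\bar e(X)=\max\{e(X)-1,0\}$. Since $w=0$ when $e(Y)=0$, the lemma gives
$$\mu(X)-\mu(Y)\ge k-2w,\qquad\bar e(X)-\bar e(Y)\ge w\ge0.\tag{4.1}$$

An efficient move satisfies (H1) and (H2). Summing (4.1) along the trajectory, we obtain
$$L\le\mu(X_0)-\mu(X_T)+2\big(\bar e(X_0)-\bar e(X_T)\big).$$
Both $\mu$ and $\bar e$ are 1-Lipschitz, so $L\le3d(X_0,X_T)$. The set $X_0$ is nonoptimal, so Lemma 4.1 (i) gives $\bar e(X_0)\le\mu(X_0)-1$. This proves the second inequality. ∎

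### 4.3 Proof of Theorem 3.2

Let $h=\lfloor r/2\rfloor$ and
$$\psi(X)=\frac{\mu(X)}{2h}+\Big(\frac1{2h}+\frac1r\Big)\bar e(X).$$
Consider a move from $X$ to a nonoptimal set $Y$. Call it *exceptional* if $r$ is even, $e(X)=1$ and $e(Y)=0$. We claim that $e(Y)\le e(X)$ and
$$\psi(X)-\psi(Y)\ge\begin{cases}1-1/r&\text{if the move is exceptional},\\1&\text{otherwise}.\end{cases}\tag{4.2}$$

No minimizer of $c$ on $B_r(X)$ lies within distance $r-2$ of $X$. Indeed, such a set would be optimal by Theorem 2.1, and then so would $Y$. Hence $k=d(X,Y)\in\{r-1,r\}$, and (H1) holds. In each of the following cases, $e(Y)\le e(X)$ follows from Lemma 4.2.

[Case 1: $k=r$ and (H2) holds] We have $w\le e(X)-e(Y)\le r$ and $2h\le r$. By (4.1),
$$\psi(X)-\psi(Y)\ge\frac{r-w}{2h}+\frac wr\ge1.$$

[Case 2: $k=r-1$] Condition (H2) holds, since a violation would give a minimizer at distance $r-2$. Lemma 4.2 applies with $w=0$, so $\mu$ drops by at least $r-1$. This proves (4.2) for odd $r$. For even $r$, the length $k$ is odd, so $e(Y)<e(X)$. Thus $\bar e$ drops by at least one unless the move is exceptional, and (4.2) follows from
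$$\psi(X)-\psi(Y)\ge\frac{r-1+2(\bar e(X)-\bar e(Y))}{r}.$$

[Case 3: $k=r$ and (H2) fails] There is a minimizer $Y'=Y\Delta z$ with $c(z)=0$ and $d(X,Y')=r-1$. The move violates the shortest-move rule, so $r$ is even. Case 2 applies to $X$ and $Y'$, and $e(Y)=e(Y')<e(X)$.

If $e(Y)=0$, then $\psi(Y)=\psi(Y')$ by Lemma 4.1 (ii), and (4.2) follows from Case 2. Otherwise $\bar e$ drops by at least one, and $\mu(Y)\le\mu(Y')+1\le\mu(X)-r+2$. Hence $\psi$ drops by at least $(r-2)/r+2/r=1$.

This proves the claim, which applies to the first $T-1$ moves. Since $e$ never increases, at most one of them is exceptional. The set $X_{T-1}$ is nonoptimal, so $\psi(X_{T-1})\ge1/(2h)$. If an exceptional move occurred, then $e(X_{T-1})=0$. Lemma 4.1 (ii) then gives $\mu(X_{T-1})\ge2$, so $\psi(X_{T-1})\ge1/(2h)+1/r$. In either case,
$$T-1\le\psi(X_0)-\frac1{2h}\le(\mu(X_0)-1)\Big(\frac1h+\frac1r\Big),$$
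where we again used $\bar e(X_0)\le\mu(X_0)-1$. ∎

### 4.4 Proof of Theorem 3.6

We need a long path without shortcuts. Such paths are known as circuit codes or difference-preserving codes [14, 17]. For completeness, the Appendix gives a construction that suffices here.

**Lemma 4.3.** *For fixed $s\ge1$ and large $n$, the $n$-cube contains a path $Z_0,\dots,Z_M$ with $M\ge2^n/n^{O(1)}$ and $d(Z_i,Z_j)\ge\min\{|i-j|,s\}$ for all $i,j$.*

Reserve a set $D$ of $r+1$ elements, and apply the lemma to the other elements with $s=2r+1$. Put $K=\lfloor M/r\rfloor$ and $C_k=Z_{rk}\Delta Z_0$ for $0\le k\le K$. These sets have even size, avoid $D$, and satisfy
$$d(C_j,C_k)=r|j-k|\quad(|j-k|\le2),\qquad d(C_j,C_k)>2r\quad(|j-k|\ge3).\tag{4.3}$$
Define
$$a_k=(r+2)^{-k},\qquad b_k(X)=\max\{0,\ r+1-d(X,C_k)\},\qquad g=\sum_{k=0}^Ka_kb_k,$$
and
$$\omega(X)=\begin{cases}g(X)&\text{if }|X|\text{ is odd or }X\in\{C_0,\dots,C_K\},\\g(X)+2&\text{otherwise}.\end{cases}$$
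The device of keeping one parity class intact while altering the other also appears in [7] and in [6, Theorem 5.2].

**Lemma 4.4.** *The function $\omega$ is a valuated delta-matroid.*

Let $k<K$. By (4.3),
$$\omega(C_{k+1})\le a_k\Big(1+\frac{r+1}{r+2}+\frac1{(r+2)^2}\Big)<2a_k.$$
Every other set $X$ within distance $r$ of $C_k$ has $\omega(X)\ge2a_k$:

- If $|X|$ is odd, then $d(X,C_k)\le r-1$, so $b_k(X)\ge2$.
- If $X$ is $C_{k-1}$ or $C_k$, then $\omega(X)\ge(r+1)a_k$.
- In the remaining case, $\omega(X)\ge2$.

This proves (i). For (ii), note that $\omega\ge0$ everywhere and $\omega>0$ within distance $r$ of $C_k$. The set $C_k\cup D$ has odd size and is at distance at least $r+1$ from every $C_j$, so $\omega(C_k\cup D)=0$. ∎

## 5 Proofs of Lemmas

We begin with three facts on delta-matroids. The first is standard (cf. [3, 4, 10]).

**Proposition 5.1.** *For $S\subseteq E$, let $\mathcal F_S$ be the family of feasible sets $F$ minimizing $|F\cap S|$.*

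*(i) For each $F\in\mathcal F$ there is $G\in\mathcal F_S$ with $G\cap S\subseteq F$.*

*(ii) If $F,G\in\mathcal F_S$ and $u\in(F\setminus G)\cap S$, then $F-u+v\in\mathcal F_S$ for some $v\in(G\setminus F)\cap S$.*

*Proof.* For (i), choose $G\in\mathcal F_S$ nearest to $F$. An exchange from $G$ toward $F$ at an element of $(G\cap S)\setminus F$ would give a nearer member of $\mathcal F_S$. For (ii), exchange from $F$ toward $G$ at $u$. Minimality of $|F\cap S|$ forces the second element to lie in $(G\setminus F)\cap S$. ∎

Taking $S=E$ shows that the smallest feasible sets are the bases of a matroid $\mathsf M$, which is Bouchet's *lower matroid*. It also shows that every feasible set spans $\mathsf M$. The terms base, circuit, rank and spanning will refer to $\mathsf M$.

**Lemma 5.2.** *Let $F\in\mathcal F$ and $u\in F$.*

*(i) If $F-u$ is spanning, then there is a feasible $Z\subseteq F-u$ with $d(F,Z)\le2$.*

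*(ii) If $F-u$ is not spanning, $v\notin F$, and $F-u+v$ is spanning, then $F-u+v\in\mathcal F$.*

*Proof.* Exchange from $F$ at $u$ toward a base contained in $F-u$ or in $F-u+v$, respectively. In (ii) the resulting set must be spanning, so the second element is $v$. ∎

The third fact is a partial simultaneous exchange property. It is a form of the known statement that the lower matroid is a quotient of the upper matroid, whose bases are the largest feasible sets (see [4, 5]). For constant parity it is due to Wenzel [18]. We include a direct proof.

**Lemma 5.3.** *Let $X,Y\in\mathcal F$ and $t\in X\Delta Y$. If neither $X\Delta t$ nor $Y\Delta t$ is feasible, then $X\Delta\{t,p\}$ and $Y\Delta\{t,p\}$ are both feasible for some $p\in(X\Delta Y)-t$.*

*Proof.* Take a counterexample with $d(X,Y)$ minimum. After twisting, $Y=\{t\}$ and $t\notin X$, and neither $\emptyset$ nor $X+t$ is feasible. The sets
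$$D_1=\{p\in X\mid X+t-p\in\mathcal F\},\qquad D_2=\{p\in X\mid\{p\}\in\mathcal F\}$$
are disjoint. An exchange from $X$ toward $\{t\}$ at $t$ shows that $D_1\ne\emptyset$. Every feasible $F\subseteq X$ meets $D_2$, by an exchange from $\{t\}$ toward $F$ at $t$.

Suppose that $\emptyset\ne H\subseteq X$ and $H+t\in\mathcal F$. Either $H$ is feasible, or minimality applied to $X$ and $H+t$ gives $p\in D_1$ with $H+p$ feasible. In both cases,
$$H\cap D_2\ne\emptyset.\tag{5.1}$$

Take $u\in D_1$ and exchange from $\{t\}$ toward $X$ at $u$. As $\{u\}\notin\mathcal F$, we get a feasible set $\{t,u,v\}$ with $v\in X$. By (5.1), $v\in D_2$. The preceding paragraph also gives a feasible $F\subseteq X$ with $u\in F$ and $F\cap D_2=\{v\}$.

Now exchange from $F$ toward $\{t\}$ at $v$. No subset of $F-v$ is feasible, so $F-v+t\in\mathcal F$. This contradicts (5.1) for $H=F-v$. ∎

### 5.1 Proof of Lemma 4.1

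Apply Proposition 5.1 with $S=P$. If $e(F)>0$, then part (i) gives a feasible $G$ with $G\cap P\subsetneq F\cap P$. Thus $c(G)<c(F)$, and $F$ is nonoptimal. Since $e$ is 1-Lipschitz, $e\le\mu$ follows.

If $e(X)=0$ and $O$ is optimal, repeated use of part (ii) shows that $(O\cap P)\cup(X\setminus P)$ is feasible. This set is optimal, and its distance from $X$ is $|(X\Delta O)\cap P|$. That number is even because $|X\cap P|=|O\cap P|$. ∎

### 5.2 Proof of Lemma 4.2

Twisting by $X\setminus P$ affects neither the hypotheses nor the conclusion, so assume $X\subseteq P$. Let $\mathsf M$ be the lower matroid after this twist, and put
$$A=Y\setminus X,\qquad R=X\setminus Y.$$
Order $E$ linearly by nondecreasing cost. Among elements of equal cost, list first those in $X\cap Y$, then those in $R$, then those in $A$, and then the rest. Denote this order by $\prec$. Let $O$ be the greedy base, which consists of the elements not spanned by their predecessors.

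We first show that $O$ is an optimal set nearest to $X$. The greedy base minimizes, over all bases, every weight function that is nondecreasing along $\prec$. One such function is obtained from $c$ by adding a small $\varepsilon>0$ on $E\setminus X$. Hence $O$ is nearest to $X$ among the bases of minimum cost. Every optimal set contains a base, and the additional elements have cost zero and so lie outside $X$. That base is therefore optimal and no farther from $X$. Thus $O$ is optimal and $d(X,O)=\mu(X)$.

Next we record a consequence of (H1). For $u\in Y$ and $v\notin Y$,
$$Y-u+v\in\mathcal F\ \text{ and }\ (u\in A\text{ or }v\in R)\quad\Longrightarrow\quad u\prec v.\tag{5.2}$$
Indeed, if both $u\in A$ and $v\in R$, then $Y-u+v$ is at distance $k-2$ from $X$, so $c(u)<c(v)$. If only one of them holds, the distance is $k$. Then $c(u)\le c(v)$, and a tie is broken in favor of $u$.

Call $u\in Y$ *redundant* if $Y-u$ is spanning. Equivalently, $u$ lies on a circuit contained in $Y$.

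**Claim 1.** *No element of $A$ is redundant, and $A\subseteq O$.*

*Proof.* Let $a\in A$. The set $Y-a$ is infeasible, by (H1) if $c(a)>0$ and by (H2) otherwise. If $a$ were redundant, Lemma 5.2 (i) would therefore give a feasible set $Y-a-u$ with $u\in Y-a$. For $u\in A$, this set is at distance $k-2$ from $X$ and costs at most $c(Y)$. For $u\in X$, it is at distance $k$ and costs less than $c(Y)$. Both contradict (H1).

So the closure of $Y-a$ is a hyperplane $H$ that avoids $a$. For each $v\notin H+a$, Lemma 5.2 (ii) gives $Y-a+v\in\mathcal F$, and (5.2) gives $a\prec v$. All predecessors of $a$ thus lie in $H$, and $a\in O$. ∎

Put $W=R\cap O$ and $w=|W|$. By Claim 1,
$$\mu(Y)\le d(Y,O)=\mu(X)-k+2w.$$
For each $v\in W$, fix a circuit $C_v$ with $v\in C_v\subseteq Y+v$. It exists because $Y$ is spanning.

**Claim 2.** *For each $v\in W$ there is a redundant element $u_v\in X\cap Y$ with $c(u_v)>c(v)$.*

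*Proof.* Since $v\in O$, the circuit $C_v$ contains an element $u\succ v$. The set $Y-u+v$ is spanning. If $u$ were not redundant, Lemma 5.2 (ii) and (5.2) would give $u\prec v$. So $u$ is redundant, and $u\in X\cap Y$ by Claim 1. By our tie-breaking, $u\succ v$ then implies $c(u)>c(v)$. ∎

**Claim 3.** *For each $v\in W$, the circuit $C_v$ avoids $A$.*

*Proof.* Suppose that $a\in C_v\cap A$. Then $Y'=Y-a+v$ is spanning, and it is feasible by Claim 1 and Lemma 5.2 (ii). Its distance from $X$ is $k-2$.

The element $u_v$ lies on a circuit in $Y$, and this circuit avoids $a$ by Claim 1. Hence $Y'-u_v$ is spanning. Lemma 5.2 (i) gives a feasible $Z\subseteq Y'-u_v$ with $d(X,Z)\le k$. But
$$c(Z)\le c(Y)-c(a)+c(v)-c(u_v)<c(Y),$$
contrary to (H1). ∎

By Claim 3, the set $X\cap Y$ spans $W$. By Claim 1, its rank is $\operatorname{rank}\mathsf M-|A|$. Since $X$ is spanning, we must have $|R\setminus W|\ge|A|$. Therefore
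$$e(X)-e(Y)=|R|-|A\cap P|\ge|R|-|A|\ge w.$$
If $k=|R|+|A|$ is odd, then the nonnegative integer $|R|-|A|$ is odd, and so $e(Y)<e(X)$.

It remains to show that $W=\emptyset$ in the two stated cases. Suppose that $v\in W$. A base contained in $Y-u_v$ has fewer elements of $P$ than $Y$ has, so $e(Y)>0$. This settles the first case.

Suppose now that $Y$ minimizes $c$ on $B_{k+1}(X)$. If $Y+v$ were feasible, Lemma 5.2 (i) would give a feasible $Z\subseteq Y+v-u_v$ with $d(X,Z)\le(k-1)+2$ and $c(Z)<c(Y)$. So $Y+v$ is infeasible. The set $O-v$ is also infeasible, because it is smaller than a base.

By Lemma 5.3, there is $p\in(O\Delta Y)-v$ such that $O\Delta\{v,p\}$ and $Y\Delta\{v,p\}$ are feasible. Since $O$ has minimum size, $p\in Y\setminus O$, and $O-v+p$ is a base. As $O$ is the greedy base, $v\prec p$. On the other hand, $Y-p+v\in\mathcal F$ and (5.2) give $p\prec v$. This contradiction completes the proof. ∎

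### 5.3 Proof of Lemma 4.4

By Theorem 2.2, it suffices to show that opposite vertices $X,Y$ of a face $Q$ of the cube do not form an edge when $\dim Q\in\{3,4\}$. Call a vertex *odd* if it has odd size. We shall find a family $\mathcal A\not\subseteq\{X,Y\}$ of odd vertices of $Q$ whose barycenter is the center of $Q$ and which satisfies
$$\frac1{|\mathcal A|}\sum_{Z\in\mathcal A}b_k(Z)\le\frac{b_k(X)+b_k(Y)}2\qquad\text{for all }k.\tag{5.3}$$
We have $\omega\ge g$, with equality at odd vertices. So (5.3) implies the same inequality for $\omega-\ell$, for every linear function $\ell$. Hence $X$ and $Y$ cannot be the only minimizers of $\omega-\ell$.

Let $V_k$ be the vertex of $Q$ nearest to $C_k$, and put $\rho_k=r+1-d(C_k,V_k)$. On $Q$ we have
$$b_k(Z)=\max\{0,\ \rho_k-d(Z,V_k)\}.$$
Since $r$ and $|C_k|$ are even, $\rho_k-d(Z,V_k)$ is even for every odd vertex $Z$.

If $\rho_k\le1$, then $b_k$ vanishes at all odd vertices of $Q$. If $\rho_k\ge3$, then at odd vertices $\rho_k-d(Z,V_k)$ is even and at least $-1$, hence nonnegative. There $b_k$ coincides with this affine function, which is a lower bound for $b_k$ on $Q$. In both cases, (5.3) holds for any family of odd vertices with the required barycenter.

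There remain the indices with $\rho_k=2$, which we call *critical*. For a critical index, $V_k$ is odd, $b_k(V_k)=2$, and $b_k$ vanishes at the other odd vertices of $Q$.

[Case 1: $\dim Q=3$] Let $\mathcal A$ consist of all four odd vertices. For critical $k$, the left-hand side of (5.3) is $1/2$, while
$$b_k(X)+b_k(Y)\ge4-d(X,V_k)-d(Y,V_k)=1.$$

[Case 2: $\dim Q=4$] The eight odd vertices form four opposite pairs, and vertices from different pairs are at distance two. We claim that at most two pairs contain a vertex $V_k$ with $k$ critical.

Otherwise, there are critical indices $i<j<k$ such that $V_i,V_j,V_k$ are pairwise at distance two. Then $d(C_i,C_k)\le2(r-1)+2=2r$. By (4.3), the three indices are consecutive, and
$$d(C_i,C_k)=d(C_i,C_j)+d(C_j,C_k).$$
Equality in the triangle inequality holds in each coordinate separately, so it is inherited by the projections $V_i,V_j,V_k$. This gives $2=2+2$, a contradiction.

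Thus some opposite pair of odd vertices, different from $\{X,Y\}$, contains no critical $V_k$. Taking this pair as $\mathcal A$ makes the left-hand side of (5.3) zero for every critical $k$. ∎

## Appendix

### A Proof of Lemma 4.3

Let $\gamma_0,\dots,\gamma_{2^m-1}$ be a Hamiltonian path of the $m$-cube. Color the indices greedily, with at most $(m+1)^{s+1}$ colors, so that distinct $\alpha,\beta$ with $d(\gamma_\alpha,\gamma_\beta)\le s+1$ get different colors. Let $\eta_\alpha$ be the color of $\alpha$, written in binary with a fixed length and with every bit repeated $s$ times. The words
$$(\gamma_\alpha,\eta_\alpha,\eta_\alpha,\eta_\alpha)$$
have four blocks and length $m+O(\log m)$. In *round* $\alpha$, we pass from the $\alpha$-th word to the next by flipping the differing bits from left to right. Every round changes every block. With $m=n-O(\log n)$, this defines a walk of length at least $2^m-1=2^n/n^{O(1)}$ in the $n$-cube.

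At any time, at most one block is in the middle of an update. Each other block is *at rest*, and its *stage* is the number of updates it has completed. The first block is always at rest, and its stage exceeds that of any other block at rest by zero or one.

Consider times $i<j$. One of the last three blocks is at rest at both times, with stages $\alpha\le\beta$, say.

- If $\alpha=\beta$, the intervening flips occur to the right of this block in round $\alpha-1$ and to its left in round $\alpha$. No bit is flipped twice, so $d(Z_i,Z_j)=j-i$.
- If $\alpha<\beta$ and $\eta_\alpha\ne\eta_\beta$, this block contributes at least $s$ to $d(Z_i,Z_j)$.
- If $\alpha<\beta$ and $\eta_\alpha=\eta_\beta$, then $d(\gamma_\alpha,\gamma_\beta)\ge s+2$, and the first block contributes at least $s$. ∎
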